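# A General-Purpose Termination Criterion That Restores M-Stationarity for Two Inexact Relaxation Methods for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation methods of Kadrani, Dussault, and Benchakroun and of Kanzow and Schwartz for mathematical programs with equilibrium constraints (MPECs) have M-stationary limits when exact KKT-points of their subproblems are available. Kanzow and Schwartz showed that only weak stationarity survives the usual inexact termination test, and they expected that no realistic strengthening of this test would help. We construct one that does. It is defined for general nonlinear programs, knows nothing about complementarity constraints, and adds a sign test and an eigenvalue test for constraints with large multipliers. Without any constraint qualification, it can be met near every local minimizer. Given a feasible starting point and a bounded level set, a penalty method meets it in finitely many steps. For $C^2$ data and suitably coupled tolerances, the inexact Kanzow–Schwartz method then has M-stationary limits under MPEC-CPLD, the constraint qualification of the exact theory. The method of Kadrani et al. has M-stationary limits under MPEC-MFCQ, and under MPEC-CPLD if slack variables are used. We also prove that no attainable strengthening based only on the residual, the constraint values, and the multipliers can guarantee M-stationarity for these two methods.

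**Key Words:** Mathematical programs with complementarity constraints; Inexact relaxation methods; Termination criteria; Sequential optimality conditions; M-stationarity; C-stationarity.

## 1 Introduction

The subject of this paper is the *mathematical program with equilibrium constraints* (MPEC)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0,\tag{1}$$

with twice continuously differentiable $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, and $G,H:\mathbb R^n\to\mathbb R^q$.

A relaxation method approximates (1) by nonlinear programs (NLPs) that depend on a parameter $t\downarrow0$ and can be handed to a general-purpose solver. Five well-known examples are

- the global relaxation of Scholtes [21],
- the smooth relaxation of Lin and Fukushima [19],
- the local relaxation of Steffensen and Ulbrich [22],
- the nonsmooth relaxation of Kadrani et al. [15],
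- the L-shaped relaxation of Kanzow and Schwartz [16].

Under suitable constraint qualifications, limits of exact KKT-points are C-stationary for the first three methods and M-stationary for the last two [12]. Kanzow and Schwartz [17] discovered that this ranking is reversed for the approximate KKT-points that solvers return. The method of Scholtes keeps its guarantee, while the last two methods drop to weak stationarity.

The final section of [17] asks whether a stronger notion of approximate stationarity could prevent this loss. Its authors expect that no notion which a solver can realistically implement will do so. The difficulty is that local minimizers of the subproblems need not be KKT-points, so a stronger test may never be passed. For instance, the requirement $\lambda_i^2|g_i(x)|\le\varepsilon$ would remove the unwanted limits, but for small $\varepsilon$ it cannot be met on the problem $\min x$ s.t. $x^2\le0$.

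We answer the question by introducing *guarded* stationary points of a general NLP. Every KKT-point is guarded, and the test reduces to the usual one when all multipliers lie below a threshold $R$. We prove the following, where items 2–4 assume $\varepsilon=o(t)$, $R\to\infty$, and $R\varepsilon\to0$ unless stated otherwise.

1. Guarded points exist arbitrarily close to every local minimizer of a sufficiently smooth NLP. A penalty method finds one in finitely many steps from a feasible point, provided that a level set of the objective is bounded. No constraint qualification is needed (Theorems 3.2 and 3.4).
2. For the L-shaped relaxation, limits of guarded points are M-stationary under MPEC-CPLD (Theorem 5.2). The exact convergence theorem thus survives with its original constraint qualification.
3. For the nonsmooth relaxation, the same holds under MPEC-MFCQ (Theorem 6.1). With slack variables and $R=0$, MPEC-CPLD suffices, even for the unrelaxed NLP formulation (Theorem 6.2).
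4. Among attainable strengthenings that test only the residual, the constraint values, and the multipliers, one gives C-stationarity for both methods (Theorem 4.2) and none gives M-stationarity (Theorem 7.1).
5. For the first three methods, even strict local minimizers of the subproblems can converge to a point that satisfies MPEC-MFCQ and is not M-stationary (Proposition 7.3).

Earlier remedies are of two kinds. The first gives the complementarity constraints special treatment. Dussault et al. [10] recover M-stationarity by a notion of approximate stationarity in which certain conditions on the relaxed complementarity constraints must hold exactly. The augmented Lagrangian methods in [11, 14] keep the complementarity constraints in their subproblems. Lämmel and Shikhman [18] pass to disjunctive subproblems, and Bai et al. [7] design a special reformulation for bilevel programs.

The second kind concerns general-purpose methods. Augmented Lagrangian methods have C-stationary limits [13], and second-order information gives M-stationary limits [6, 21], in both cases under MPEC-LICQ. Example 7.2 shows that the usual second-order conditions do not suffice under MPEC-MFCQ.

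Our sign test is a thresholded form of the one in the enhanced Fritz John and positive approximate KKT conditions [1, 2, 8]. The penalty technique for proving necessity follows [3, 5]. The new ingredient is an eigenvalue test that involves only the constraints with large multipliers and weighs their negative curvature against their complementarity error. Lemma 4.3 converts this test into M-stationarity without any linear independence assumption.

Section 2 introduces the criterion, and Section 3 shows that it can be met. Section 4 examines what each of its two tests contributes. Sections 5 and 6 treat the two relaxations, Section 7 contains the negative results, and Section 8 concludes.

Regarding notation, $\|\cdot\|$ is the Euclidean or spectral norm, $u_+:=\max\{u,0\}$, and $\succeq$ is the semidefinite order.

## 2 Preliminaries

### 2.1 Standard Nonlinear Programs

Consider the program

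$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0\tag{2}$$

with Lagrangian $\mathcal L:=f+\lambda^Tg+\mu^Th$. We always assume that $f,g_i,h_i$ have locally Lipschitz gradients and that each $g_i$ is $C^2$ on the open set $\{g_i>0\}$. This covers all $C^2$ programs as well as the L-shaped relaxation. The criterion used in [17] is the following.

**Definition 2.1** A point $x$ is *$\varepsilon$-stationary* with multipliers $(\lambda,\mu)$ if $\|\nabla_x\mathcal L(x,\lambda,\mu)\|_\infty\le\varepsilon$, $\|h(x)\|_\infty\le\varepsilon$, and

$$g_i(x)\le\varepsilon,\quad\lambda_i\ge-\varepsilon,\quad|\lambda_ig_i(x)|\le\varepsilon\qquad\forall i=1,\dots,m.\tag{3}$$

We strengthen it in two steps.

**Definition 2.2** Let $\varepsilon\in(0,1]$ and $R\ge0$, and let $x$ be $\varepsilon$-stationary with multipliers $\lambda\ge0$ and $\mu$.

(a) The point $x$ is *signed $(\varepsilon,R)$-stationary* if

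$$\lambda_i>R\ \Longrightarrow\ g_i(x)\ge0,\qquad|\mu_i|>R\ \Longrightarrow\ \mu_ih_i(x)\ge0.\tag{4}$$

(b) Put $J:=\{j\mid\lambda_j>R,\ g_j(x)>0\}$ and

$$w:=\max_{j\in J}\lambda_jg_j(x),\qquad W:=\sum_{j\in J}\lambda_j\Big(\nabla^2g_j(x)+\frac{2}{g_j(x)}\nabla g_j(x)\nabla g_j(x)^T\Big),$$

with $w:=0$ if $J=\emptyset$. The point $x$ is *guarded $(\varepsilon,R)$-stationary* if (4) holds and

$$wW+\varepsilon I\succeq0.\tag{5}$$

A natural threshold is $R=\varepsilon^{-1/2}$. Both tests are void if no multiplier exceeds $R$ in modulus. Every KKT-point passes them, so (5) is not a second-order condition in the usual sense. It tolerates any amount of negative curvature if the complementarity error $w$ is correspondingly small.

### 2.2 Mathematical Programs with Complementarity Constraints

Let $x^*$ be feasible for (1), and let $I_{00}:=\{i\mid G_i(x^*)=H_i(x^*)=0\}$. We call a function $g_i,h_i,G_i,H_i$ *active* if it vanishes at $x^*$. Multipliers $(\lambda,\mu,\gamma,\nu)$ are *admissible* if $\lambda\ge0$ and all components belonging to inactive functions are zero. Define

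$$\mathcal R(x,\lambda,\mu,\gamma,\nu):=\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_i\mu_i\nabla h_i(x)-\sum_i\gamma_i\nabla G_i(x)-\sum_i\nu_i\nabla H_i(x)$$

and the planar cones $\mathcal C:=\{(\gamma,\nu)\mid\gamma\nu\ge0\}$ and $\mathcal M:=\mathbb R^2_+\cup\{(\gamma,\nu)\mid\gamma\nu=0\}$.

**Definition 2.3** The point $x^*$ is *weakly stationary* if $\mathcal R(x^*,\lambda,\mu,\gamma,\nu)=0$ for some admissible multipliers. It is *C-stationary* (*M-stationary*) if these can be chosen with $(\gamma_i,\nu_i)\in\mathcal C$ (respectively $\mathcal M$) for all $i\in I_{00}$.

A family of active functions is *positively dependent* if a nontrivial linear combination of their gradients at $x^*$, with nonnegative coefficients for the $g_i$, vanishes.

**Definition 2.4** *MPEC-LICQ* holds at $x^*$ if the gradients of the active functions are linearly independent. *MPEC-MFCQ* holds if no family is positively dependent. *MPEC-CPLD* holds if the gradients of every positively dependent family are linearly dependent at all points near $x^*$.

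Each of these conditions implies the next, and affine constraints always satisfy MPEC-CPLD. By a *signed family* we mean a list of functions $F_l$ of the form $g_i$, $\pm h_i$, $\pm G_i$, $\pm H_i$ in which only active functions occur, each at most once. The next result is essentially known, cf. [4, 20].

**Lemma 2.5** Let MPEC-CPLD hold at $x^*$, and let $x^k\to x^*$.

(a) Let $(F_l)$ be a signed family and $\omega^k\ge0$. If $\sum_l\omega^k_l\nabla F_l(x^k)$ is bounded and the gradients with $\omega^k_l>0$ are linearly independent, then $\{\omega^k\}$ is bounded.

(b) Suppose that $\mathcal R(x^k,\lambda^k,\mu^k,\gamma^k,\nu^k)\to0$ for admissible multipliers with $(\gamma^k_i,\nu^k_i)\in\mathcal M$ for all $i\in I_{00}$. Then $x^*$ is M-stationary. The analogous statement holds for $\mathcal C$.

**Proof:** (a) Otherwise a subsequence of $\omega^k/\|\omega^k\|$ converges to the coefficients of a positive dependence at $x^*$. By MPEC-CPLD, the gradients in its support are linearly dependent at $x^k$ for large $k$, a contradiction.

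(b) On a subsequence, all multipliers have constant signs and thus define a signed family. By Carathéodory's theorem for cones, we can multiply them by nonnegative factors so that $\mathcal R$ is unchanged and the gradients that remain are linearly independent. This preserves admissibility and membership in $\mathcal M$ or $\mathcal C$. The new multipliers are bounded by (a), and any accumulation point of them proves the claim. $\square$

### 2.3 The Two Relaxations

Put $A_i:=G_i(x)-t$ and $B_i:=H_i(x)-t$. Both relaxations keep the constraints $g(x)\le0$, $h(x)=0$ and replace the complementarity constraints by

$$-A_i-\xi t\le0,\qquad-B_i-\xi t\le0,\qquad\Phi_i:=\varphi(A_i,B_i)\le0\qquad\forall i=1,\dots,q.\tag{6}$$

The program $\mathrm{NLP}^{KDB}(t)$ of [15] has $\xi=2$ and $\varphi(A,B)=AB$. The program $\mathrm{NLP}^{KS}(t)$ of [16] has $\xi=1$ and

$$\varphi(A,B)=\begin{cases}AB&\text{if }A+B\ge0,\\-\tfrac12(A^2+B^2)&\text{if }A+B<0.\end{cases}$$

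We refer to the first two constraints in (6) as *bounds*, and we denote the three multipliers by $\alpha_i,\beta_i,\delta_i$. In both cases $\varphi(A,B)=AB$ wherever $\varphi>0$, and the partial derivatives satisfy

$$|A\varphi_A|\le2|\varphi|,\qquad|B\varphi_B|\le2|\varphi|,\qquad|\varphi_A\varphi_B|\le|\varphi|.\tag{7}$$

Our standard assumption on the parameters is

$$t_k\downarrow0,\qquad\varepsilon_k=o(t_k),\qquad R_k\to\infty,\qquad R_k\varepsilon_k\to0.\tag{8}$$

For $R_k=\varepsilon_k^{-1/2}$, this is just the coupling $\varepsilon_k=o(t_k)$ used in [17].

## 3 Attainability of the Criterion

This section concerns the general program (2). Fix $\varepsilon\in(0,1]$ and $R\ge0$. Given $\tau>0$ with $R\tau\le\varepsilon$, choose $\psi\in C^\infty(\mathbb R)$ with

$$\psi=0\ \text{ on }(-\infty,-\tau],\qquad0\le\psi'\le R,\qquad\psi'=R\ \text{ on }[0,\infty).$$

For $\rho>0$ and $\sigma\ge1$, define

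$$\Psi_0:=f+\sum_{i=1}^m\psi(g_i)+\frac\rho2\|h\|^2,\qquad P:=\sum_{i=1}^m(g_i)_+^3,\qquad\Psi_\sigma:=\Psi_0+\sigma P.$$

The function $P$ is $C^2$. Indeed, $\nabla^2g_i$ is bounded on bounded subsets of $\{g_i>0\}$, so the Hessian of $(g_i)^3_+$ tends to zero at the boundary of this set, where its gradient vanishes to second order. We have $\nabla\Psi_\sigma(x)=\nabla_x\mathcal L(x,\lambda,\mu)$ for

$$\lambda_i:=\psi'(g_i(x))+3\sigma\,g_i(x)_+^2,\qquad\mu:=\rho h(x).\tag{9}$$

Thus $\psi$ supplies multipliers up to $R$ on the feasible side, with a curvature that does not depend on $\sigma$. Only the excess over $R$ comes from $\sigma P$.

**Lemma 3.1** Let $\tau,\rho$, a number $L\ge0$, and a compact set $\Omega$ be fixed. Then there is a $\zeta>0$ with the following property. If $\sigma\ge1$ and $x\in\Omega$ satisfy

$$\|\nabla\Psi_\sigma(x)\|\le\varepsilon,\qquad\|h(x)\|\le\varepsilon,\qquad\sigma\nabla^2P(x)\succeq-LI,\qquad\sigma P(x)\le\zeta,$$

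then $x$ is guarded $(\varepsilon,R)$-stationary with the multipliers (9).

**Proof:** By (9), we have $\lambda\ge0$, and $\lambda_i>R$ if and only if $g_i(x)>0$. Hence (4) holds, and $J=\{j\mid g_j(x)>0\}$. For $i\notin J$, we have $|\lambda_ig_i(x)|\le R\tau\le\varepsilon$. For $j\in J$, we have $g_j(x)\le\zeta^{1/3}$, and so $w\le R\zeta^{1/3}+3\zeta$. Finally,

$$W=\sigma\nabla^2P(x)+R\sum_{j\in J}\Big(\nabla^2g_j(x)+\frac2{g_j(x)}\nabla g_j(x)\nabla g_j(x)^T\Big)\succeq-(L+mRL_g)I,$$

where $L_g$ bounds $\|\nabla^2g_j\|$ on $\Omega\cap\{g_j>0\}$ for all $j$. Therefore (3) and (5) hold if $\zeta$ is small enough. $\square$

**Theorem 3.2** Let $\bar x$ be a local minimizer of (2). For every $\eta>0$, there is a guarded $(\varepsilon,R)$-stationary point $x$ with $\|x-\bar x\|\le\eta$ and $\|\nabla_x\mathcal L(x,\lambda,\mu)\|\le\eta$.

**Proof:** Let $\Omega$ be a closed ball around $\bar x$ on which $\bar x$ is a global solution. We may assume that $\eta\le\varepsilon$, that $\eta$ is less than the radius of $\Omega$, and that $\|h\|\le\varepsilon$ within distance $\eta$ of $\bar x$.

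Consider the minimization of $\Psi_\sigma(x)+\|x-\bar x\|^2$ over $\Omega$. The optimal value is at most $f(\bar x)+mR\tau$. If $\tau\to0$ and $\rho,\sigma\to\infty$, every accumulation point $\hat x$ of minimizers is therefore feasible and satisfies $f(\hat x)+\|\hat x-\bar x\|^2\le f(\bar x)$, so that $\hat x=\bar x$. Hence we can fix $\tau$ and $\rho$ such that the minimizers $x_\sigma$ satisfy $\|x_\sigma-\bar x\|\le\eta/2$ for all large $\sigma$.

Since $x_\sigma$ is an interior minimizer, $\|\nabla\Psi_\sigma(x_\sigma)\|\le\eta$ and $\sigma\nabla^2P(x_\sigma)\succeq-LI$, where $L$ is a Lipschitz constant for the gradient of $\Psi_0+\|\cdot-\bar x\|^2$ on $\Omega$. The optimal value $v(\sigma)$ is nondecreasing and bounded, so

$$\tfrac12\sigma P(x_\sigma)\le v(\sigma)-v(\sigma/2)\to0.$$

Lemma 3.1 now applies for large $\sigma$. $\square$

Global minimization is not needed to compute such points. Let $x^0$ be feasible, and assume that $\Omega:=\{x\mid f(x)\le f(x^0)+m\}$ is bounded. Choose $K>f(x^0)+m-\inf f$ and $\rho:=2K/\varepsilon^2$. Let $L$ be a Lipschitz constant of $\nabla\Psi_0$ on the set of points within distance one of $\Omega$.

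**Algorithm 3.3**

(S.0) Set $N:=1$.

(S.1) Set $x:=x^0$ and $\sigma:=2^N$.

(S.2) If $\|\nabla\Psi_\sigma(x)\|>\varepsilon$, let $d:=-\nabla\Psi_\sigma(x)/\|\nabla\Psi_\sigma(x)\|$. Otherwise, if $\sigma\nabla^2P(x)$ has an eigenvalue below $-(L+1)$, let $d$ be a corresponding unit eigenvector with $\nabla\Psi_\sigma(x)^Td\le0$. If neither case occurs, go to (S.4).

(S.3) Take the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $\Psi_\sigma(x+sd)\le\Psi_\sigma(x)-s^2/4$. Set $x:=x+sd$ and go to (S.2).

(S.4) If $x$ is guarded $(\varepsilon,R)$-stationary with the multipliers (9), stop. Otherwise, if $\sigma>2$, halve $\sigma$ and go to (S.2). If $\sigma=2$, increase $N$ by one and go to (S.1).

**Theorem 3.4** Under the assumptions above, Algorithm 3.3 stops after finitely many steps.

**Proof:** For fixed $N$, the value $\Psi_\sigma(x)$ never increases, and it starts at $\Psi_0(x^0)\le f(x^0)+m$. Hence all iterates lie in $\Omega$ and satisfy $\|h(x)\|\le\varepsilon$.

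Fix $\sigma$. The maps $\nabla\Psi_\sigma$ and $\nabla^2P$ are uniformly continuous on compact sets. So there is an $s_0\in(0,\varepsilon]$, independent of $x\in\Omega$, such that for all $s\le s_0$,

$$\Psi_\sigma(x+sd)-\Psi_\sigma(x)\le\begin{cases}-\varepsilon s/2&\text{for the gradient direction,}\\\frac{s^2}2\big(L-(L+1)+\frac12\big)&\text{for the eigenvector.}\end{cases}$$

Both bounds are at most $-s^2/4$. Each execution of (S.3) thus lowers $\Psi_\sigma$ by at least $s_0^2/16$, and (S.4) is reached after finitely many steps, say at $x_\sigma$.

Halving $\sigma$ lowers the value at $x_\sigma$ by $\sigma P(x_\sigma)/2$. Summing over the $N$ values of $\sigma$ in a complete round gives $\sum_\sigma\sigma P(x_\sigma)\le2K$. One of them therefore has $\sigma P(x_\sigma)\le2K/N$. By Lemma 3.1, the algorithm stops once $N$ is large enough. $\square$

## 4 The Effect of the Two Tests

Let (8) hold, and let $x^k\to x^*$ be signed $(\varepsilon_k,R_k)$-stationary points of $\mathrm{NLP}^{KS}(t_k)$ or of $\mathrm{NLP}^{KDB}(t_k)$. Passing to the limit in the constraints shows that $x^*$ is feasible for (1). We suppress the index $k$, evaluate all functions at $x^k$, and pass to subsequences freely, since our conclusions concern only $x^*$.

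### 4.1 The Sign Test

With $a_i:=\delta_i\varphi_A(A_i,B_i)$ and $b_i:=\delta_i\varphi_B(A_i,B_i)$, we have

$$\nabla f+\sum_i\lambda_i\nabla g_i+\sum_i\mu_i\nabla h_i+\sum_i(a_i-\alpha_i)\nabla G_i+\sum_i(b_i-\beta_i)\nabla H_i\to0.\tag{10}$$

We may assume that each of the coefficients $\lambda_i,\mu_i,\alpha_i,\beta_i,a_i,b_i$ has a constant sign and that its modulus converges in $[0,\infty]$. A coefficient is *essential* if this limit is not zero. We may also assume that the set $J$ of Definition 2.2 is constant, and we write $\Phi_i\in J$ if the index of this constraint belongs to it.

**Lemma 4.1** The following statements hold, as do those obtained by interchanging the roles of $G_i$ and $H_i$.

(a) If $\lambda_i$ is essential, then $g_i=O(\varepsilon)$. If $\alpha_i$ is essential, then $A_i=-\xi t+O(\varepsilon)$. If $a_i$ is essential, then $A_i=O(\varepsilon)$. In particular, essential coefficients belong to active functions, and $\alpha_i$ and $a_i$ are not both essential.

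(b) If $a_i$ and $b_i$ are essential, then $\Phi_i\in J$ and $a_ib_i>0$.

(c) If $a_i$ and $\beta_i$ are essential, then the relaxation is $\mathrm{NLP}^{KDB}$ and $a_i<0$.

(d) For $\mathrm{NLP}^{KS}$, every essential $a_i$ is positive.

**Proof:** (a) By (3) and (7), we have $|\lambda_ig_i|\le\varepsilon$, $\alpha_i|A_i+\xi t|\le\varepsilon$, and $|a_iA_i|\le2\varepsilon$. The last assertion uses $\varepsilon=o(t)$.

(b) If $\Phi_i\notin J$, then (4) gives $\delta_i\le R$ or $\Phi_i=0$. Hence $|a_ib_i|\le\delta_i^2|\Phi_i|\le R\varepsilon\to0$, which is impossible. So $\Phi_i\in J$, and $a_ib_i=\delta_i^2\Phi_i>0$.

(c) By (a), we eventually have $B_i\le-t/2$ and $A_i+B_i<0$. For $\mathrm{NLP}^{KDB}$, this gives $a_i=\delta_iB_i<0$. For $\mathrm{NLP}^{KS}$, it gives $|a_iB_i|=\delta_i|A_iB_i|\le\delta_i|\Phi_i|\le\varepsilon$. Then $|a_i|\le2\varepsilon/t\to0$, a contradiction.

(d) If $\varphi_A<0$, then $\varphi<0$ and $|\varphi_A|\le|A|$ on both branches of $\varphi$. So $a_i<0$ implies $\delta_i\le R$ by (4), and $a_i^2\le\delta_i|a_iA_i|\le2R\varepsilon\to0$. $\square$

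Now replace all inessential coefficients by zero and put $\gamma_i:=\alpha_i-a_i$, $\nu_i:=\beta_i-b_i$. By Lemma 4.1(a), these *reduced multipliers* are admissible, and $\mathcal R\to0$ by (10). Parts (a) and (c) show that

$$(\gamma_i,\nu_i)\in\mathcal M\quad\text{unless $a_i$ and $b_i$ are both essential.}\tag{11}$$

In the exceptional case, $(\gamma_i,\nu_i)\in\mathcal C$ by (a) and (b). Lemma 2.5(b) therefore yields our first convergence result.

**Theorem 4.2** Let (8) hold, and let $x^k\to x^*$ be signed $(\varepsilon_k,R_k)$-stationary points of $\mathrm{NLP}^{KS}(t_k)$ or $\mathrm{NLP}^{KDB}(t_k)$. If MPEC-CPLD holds at $x^*$, then $x^*$ is C-stationary.

### 4.2 The Eigenvalue Test

If the active gradients are dependent, the eigenvalue test does not exclude the exceptional case of (11). It does allow us to change the multipliers so that this case disappears. The reason is the following fact from linear algebra.

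**Lemma 4.3** Let $u_j,v_j\in\mathbb R^n$ $(j=1,\dots,N)$ and $\kappa\ge0$ satisfy

$$\sum_{j=1}^N\Big(2(u_j^Td)(v_j^Td)+2\big((u_j+v_j)^Td\big)^2\Big)+\kappa\|d\|^2\ge0\qquad\forall d\in\mathbb R^n.\tag{12}$$

Then there are a selection $r_j\in\{u_j,v_j\}$ and numbers $\theta_{lj}$ with $|\theta_{lj}|\le4^N$ such that

$$\Big\|u_l+v_l-\sum_{j=1}^N\theta_{lj}r_j\Big\|\le4^N\sqrt\kappa\qquad\forall l=1,\dots,N.$$

**Proof:** Let $S$ and $E$ be the matrices with rows $(u_j+v_j)^T$ and $(u_j-v_j)^T$. Then (12) reads

$$\|Ed\|^2\le5\|Sd\|^2+2\kappa\|d\|^2.$$

As in Douglas' factorization lemma [9], the map $(\sqrt5Sd,\sqrt{2\kappa}\,d)\mapsto Ed$ is a well-defined linear contraction on a subspace of $\mathbb R^{N+n}$. Extending it by zero on the orthogonal complement gives

$$E=MS+Q\qquad\text{with}\qquad\|M\|\le\sqrt5,\quad\|Q\|\le\sqrt{2\kappa}.$$

For diagonal $D$, the function $\det(I+DM)$ is affine in each diagonal entry of $D$. Its mean over the $2^N$ matrices with diagonal entries $\pm1$ thus equals its value at $D=0$, which is one. Choose such a sign matrix $D$ with $\det(I+DM)\ge1$. All singular values of $I+DM$ are below $4$, so $\|(I+DM)^{-1}\|\le4^{N-1}$.

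The $j$th row of $S+DE$ is $2r_j^T$ with $r_j\in\{u_j,v_j\}$. Since $S+DE=(I+DM)S+DQ$, we obtain

$$S=(I+DM)^{-1}(S+DE)-(I+DM)^{-1}DQ.$$

Reading this identity row by row proves the claim. $\square$

To apply the lemma, denote all inequality constraints of the relaxed program by $c_j\le0$ and their multipliers by $\pi_j$.

**Lemma 4.4** Assume that the points $x^k$ are guarded. Let $Z=Z_k$ be an upper bound for $|a_i|,|b_i|$ whenever $\Phi_i\in J$, and for the multipliers of all other constraints in $J$. If $Z\varepsilon\to0$, then

$$\sum_{j\in J}\pi_j\nabla c_j=\sum_{j\in J}\theta_j\nabla\hat c_j+o(1)\tag{13}$$

on a subsequence, with real numbers $\theta_j=\theta_j^k$. Here $\hat c_j$ is an active one of the two functions $G_i,H_i$ if $c_j=\Phi_i$, and $\hat c_j=c_j$ otherwise.

**Proof:** Assume $J\neq\emptyset$, and put $w_j:=\pi_jc_j$ for $j\in J$, so that $0<w_j\le w\le\varepsilon$. If $c_j=\Phi_i$, then $w_j=\delta_iA_iB_i$, and we define

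$$u_j:=\frac{\sqrt{w_j}}{A_i}\nabla G_i,\qquad v_j:=\frac{\sqrt{w_j}}{B_i}\nabla H_i.$$

In this case,

$$\pi_j\,d^T\nabla^2c_j\,d=2(u_j^Td)(v_j^Td)+d^T\big(a_i\nabla^2G_i+b_i\nabla^2H_i\big)d.$$

For the other $j\in J$, we define $u_j:=v_j:=\pi_j\nabla c_j/(2\sqrt{w_j})$, so that $(u_j^Td)(v_j^Td)\ge0$. For all $j\in J$, we have

$$\pi_j\nabla c_j=\sqrt{w_j}\,(u_j+v_j),\qquad\frac{\pi_j}{c_j}(\nabla c_j^Td)^2=\big((u_j+v_j)^Td\big)^2.$$

The Hessians of $g_i,G_i,H_i$ are bounded near $x^*$. Hence (5) implies (12) with $\kappa=\varepsilon/w+O(Z)$.

Multiply the $l$th estimate of Lemma 4.3 by $\sqrt{w_l}$ and sum over $l\in J$. This expresses the left side of (13) as a combination of the $r_j$ with bounded coefficients. The error is $O(\sqrt{w\kappa})=O(\sqrt{\varepsilon+Z\varepsilon})=o(1)$.

It remains to consider a selected vector that belongs to an inactive function, say $r_j=u_j$ with $c_j=\Phi_i$ and $G_i(x^*)>0$. Then $u_j\to0$, so we may drop this term and take $\hat c_j:=H_i$, $\theta_j:=0$. $\square$

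## 5 The L-Shaped Relaxation by Kanzow and Schwartz

For exactly solved subproblems, the following is known, see [16] and [17, Theorem 7.1].

**Theorem 5.1** Let $t_k\downarrow0$, and let $x^k\to x^*$ be KKT-points of $\mathrm{NLP}^{KS}(t_k)$. If MPEC-CPLD holds at $x^*$, then $x^*$ is M-stationary.

Our main result says that the conclusion persists for guarded points.

**Theorem 5.2** Let (8) hold, and let $x^k\to x^*$ be guarded $(\varepsilon_k,R_k)$-stationary points of $\mathrm{NLP}^{KS}(t_k)$. If MPEC-CPLD holds at $x^*$, then $x^*$ is M-stationary.

**Proof:** By Lemma 4.1(a), the essential terms of (10) can be written as $\sum_l\omega_l\nabla F_l$ with a signed family $(F_l)$ and weights $\omega_l>0$. This sum converges to $-\nabla f(x^*)$. Call $l$ a *$\Phi$-index* if it stems from some $a_i$ or $b_i$. Lemma 4.1(a) and (d), together with $\xi=1$ and $\|h\|_\infty\le\varepsilon$, give

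$$\frac{F_l(x^k)}{t_k}\to\begin{cases}1&\text{if $l$ is a $\Phi$-index,}\\0&\text{otherwise.}\end{cases}\tag{14}$$

*Step 1: Decomposition of the weights.* The vector $\omega$ lies in the polyhedron

$$\Big\{\omega'\ge0\ \Big|\ \sum_l\omega'_l\nabla F_l(x^k)=\sum_l\omega_l\nabla F_l(x^k)\Big\}.$$

It is therefore a convex combination $\omega^0$ of vertices plus a nonnegative combination of extreme rays:

$$\omega=\omega^0+\sum_C\zeta_C\,e^C,\qquad\zeta_C\ge0.\tag{15}$$

The gradients in the support of a vertex are linearly independent, so $\omega^0$ is bounded by Lemma 2.5(a). Each $e^C\ge0$ is a unit vector with support $C$ such that

$$\sum_{l\in C}e^C_l\nabla F_l(x^k)=0,\tag{16}$$

and every proper subset of these gradients is linearly independent. We call the sets $C$ *circuits*. On a subsequence, the circuits in (15) do not depend on $k$, and each $e^C$ converges to some $\bar e^C$.

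*Step 2: A relation between the function values in a circuit.* Fix $C$ and put $F_C:=(F_l)_{l\in C}$. Every nonzero $e\ge0$ with $\sum_{l\in C}e_l\nabla F_l(x^*)=0$ has full support $C$, since otherwise MPEC-CPLD would contradict the minimality in (16). In particular, $\bar e^C_l>0$ for all $l\in C$.

Moreover, $\bar e^C$ spans the space of linear dependences at $x^*$. If not, we could move $\bar e^C$ along an independent dependence until a first component vanishes. So $F_C'(x^*)$ has rank $|C|-1$, and by MPEC-CPLD the rank is the same near $x^*$.

By the constant rank theorem, $F_C$ maps a neighborhood of $x^*$ into a $C^1$ hypersurface through the origin with normal $\bar e^C$ at the origin. Consequently,

$$\sum_{l\in C}\bar e^C_lF_l(x^k)=o\big(\|F_C(x^k)\|\big).\tag{17}$$

*Step 3: Bounds on the multipliers.* No circuit contains a $\Phi$-index. Otherwise (14) would show that $\|F_C(x^k)\|=O(t_k)$, while the left side of (17), divided by $t_k$, has a positive limit. By (15), all $a_i$ and $b_i$ are therefore bounded.

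Now consider a constraint in $J$ that is not one of the $\Phi_i$. Its multiplier exceeds $R\to\infty$, so it is one of the weights $\omega_l$, and $l$ belongs to a circuit. We claim that $\omega_l=O(R)$.

Otherwise $\zeta_C/R\to\infty$ on a subsequence for some circuit $C\ni l$. Then all weights with indices in $C$ eventually exceed $R$. As $C$ contains no $\Phi$-index, the sign test (4) gives $F_C(x^k)\ge0$, and $F_l(x^k)>0$ by the definition of $J$. This contradicts (17).

*Step 4: New multipliers.* By Step 3 and (8), Lemma 4.4 applies with $Z=O(R)$. In (10), replace the contribution of the constraints in $J$ by the right side of (13), and delete all other inessential terms.

A constraint $g_i\le0$ or a bound in $J$ may now have a negative multiplier. By Step 3, it belongs to a circuit. Adding a large positive multiple of the exact relation (16) makes this multiplier nonnegative. The addition changes only essential multipliers of $g$, $h$, and the bounds, and it increases those of the inequalities. After treating all such constraints, we have admissible multipliers with $\mathcal R\to0$.

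It remains to check that $(\gamma_i,\nu_i)\in\mathcal M$ for $i\in I_{00}$.

Case 1: $\alpha_i$ or $\beta_i$ is essential. Then $A_i<0$ or $B_i<0$, so $\Phi_i\le0$ and $\Phi_i\notin J$. By Lemma 4.1(a) and (c), neither $a_i$ nor $b_i$ is essential. Only the bounds contribute, and $\gamma_i,\nu_i\ge0$.

Case 2: Neither $\alpha_i$ nor $\beta_i$ is essential, and $\Phi_i\in J$. Then (13) uses only one of $\nabla G_i$ and $\nabla H_i$, so $\gamma_i\nu_i=0$.

Case 3: Neither $\alpha_i$ nor $\beta_i$ is essential, and $\Phi_i\notin J$. By Lemma 4.1(b), at most one of $a_i,b_i$ is essential, so again $\gamma_i\nu_i=0$.

Lemma 2.5(b) completes the proof. $\square$

## 6 The Nonsmooth Relaxation by Kadrani et al.

Limits of exact KKT-points of $\mathrm{NLP}^{KDB}(t_k)$ are M-stationary under MPEC-CPLD [12, 15]. For $\varepsilon_k$-stationary points, MPEC-MFCQ yields only weak stationarity [17, Theorem 6.2]. Guarded points give M-stationarity under the latter assumption.

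**Theorem 6.1** Let (8) hold, and let $x^k\to x^*$ be guarded $(\varepsilon_k,R_k)$-stationary points of $\mathrm{NLP}^{KDB}(t_k)$. If MPEC-MFCQ holds at $x^*$, then $x^*$ is M-stationary.

**Proof:** The essential terms of (10) form a signed family by Lemma 4.1(a). If their weights were unbounded, normalization would produce a positive dependence at $x^*$. Hence all of $\lambda_i,\mu_i,\alpha_i,\beta_i,a_i,b_i$ are bounded.

Since $R\to\infty$, the set $J$ contains only constraints $\Phi_i$, and Lemma 4.4 applies with a constant $Z$. The left side of (13) is $\sum_{\Phi_i\in J}(a_i\nabla G_i+b_i\nabla H_i)$, and its terms belonging to inactive functions tend to zero. The gradients of the active $G_i$ and $H_i$ are linearly independent at $x^*$ by MPEC-MFCQ, so we may compare coefficients in (13).

It follows that $a_i\to0$ or $b_i\to0$ whenever $\Phi_i\in J$. By Lemma 4.1(b), the exceptional case of (11) does not occur. Lemma 2.5(b), applied to the reduced multipliers, gives the claim. $\square$

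Slack variables allow weaker assumptions. The *slack form* of a relaxation has the variables $(x,y,z)$, the additional equations $G(x)-y=0$ and $H(x)-z=0$, and the constraints (6) with $A_i:=y_i-t$ and $B_i:=z_i-t$. For $t=0$, the constraints (6) of $\mathrm{NLP}^{KDB}$ become $y_i\ge0$, $z_i\ge0$, $y_iz_i\le0$, which is the unrelaxed NLP formulation of (1).

**Theorem 6.2** Let $t_k\ge0$ and $\varepsilon_k\in(0,1]$ be arbitrary null sequences. Let $(x^k,y^k,z^k)$ be guarded $(\varepsilon_k,0)$-stationary points of the slack form of $\mathrm{NLP}^{KDB}(t_k)$ or $\mathrm{NLP}^{KS}(t_k)$, and let $x^k\to x^*$. If MPEC-CPLD holds at $x^*$, then $x^*$ is M-stationary.

**Proof:** We have $y^k\to G(x^*)$ and $z^k\to H(x^*)$, and $x^*$ is feasible. Put $\gamma_i:=\alpha_i-a_i$ and $\nu_i:=\beta_i-b_i$. Stationarity with respect to $y$ and $z$ shows that the multipliers of the new equations differ from $-\gamma_i$ and $-\nu_i$ by at most $\varepsilon$. Hence $\mathcal R\to0$. By (3) and (7), the multipliers of inactive functions tend to zero.

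Fix $i$. If $\delta_i=0$, then $\gamma_i,\nu_i\ge0$. If $\delta_i>0$, then $\Phi_i\ge0$ by (4), so $A_iB_i\ge0$, $a_i=\delta_iB_i$, and $b_i=\delta_iA_i$. For $A_i,B_i\le0$, we again get $\gamma_i,\nu_i\ge0$.

By symmetry, the remaining case is $A_i\ge B_i\ge0$ with $A_i>0$. Then $\alpha_i=0$ by (4), and $\gamma_i=-\delta_iB_i$. If $B_i>0$, then $\Phi_i$ is the only constraint in $J$ that depends on $y_i$ or $z_i$. Let $d$ have the entries $1$ and $-B_i/A_i$ in these two positions and zeros elsewhere. Then $d^TWd=-2\delta_iB_i/A_i$ and $w\ge\delta_iA_iB_i$, so (5) gives

$$2(\delta_iB_i)^2\le\varepsilon\|d\|^2\le2\varepsilon.$$

Thus $|\gamma_i|\le\sqrt\varepsilon$, which also holds if $B_i=0$.

After changes of size $o(1)$, the multipliers therefore satisfy the assumptions of Lemma 2.5(b). $\square$

The constraint qualification enters only in the last line of this proof.

## 7 What Cannot Be Improved

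### 7.1 Criteria Based on Values and Multipliers

Definitions 2.1 and 2.2(a) bound the residual $\nabla_x\mathcal L$ and require the constraint values and multipliers to lie in a prescribed set. We show that no criterion of this form can replace the eigenvalue test. It is enough to consider programs with three inequality constraints.

Call a set $T\subseteq\mathbb R^3\times\mathbb R^3$ *attainable* if the following holds for every such program with polynomial data, every local minimizer $\bar x$, and every $\eta>0$: there is a pair $(x,\lambda)$ with

$$\|x-\bar x\|\le\eta,\qquad\|\nabla_x\mathcal L(x,\lambda)\|_\infty\le\eta,\qquad(g(x),\lambda)\in T.$$

By Theorem 3.2, the set that describes signed stationarity is attainable.

**Theorem 7.1** Let $t_k\downarrow0$, $\varepsilon_k=o(t_k)$, and $\eta_k>0$. Let $T_k$ be attainable sets whose elements satisfy (3) with $\varepsilon=\varepsilon_k$. Consider the MPEC

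$$\min\ -x_1-x_2+x_3(x_1-x_2)\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.$$

For both relaxations and all large $k$, the subproblem with parameter $t_k$ has a point $x^k$ with residual at most $\eta_k$ whose constraint values and multipliers lie in $T_k$, and $x^k\to0$. The origin satisfies MPEC-LICQ and is not M-stationary.

**Proof:** The one-dimensional program

$$\min\ -2s\quad\text{s.t.}\quad-s-\xi t_k\le0,\quad-s-\xi t_k\le0,\quad s^2\le0$$

has the solution $s=0$. Attainability provides $s$ and multipliers $(\alpha,\beta,\delta)$ that are accepted by $T_k$ and satisfy

$$|s|\le t_k/2,\qquad|-2-\alpha-\beta+2\delta s|\le\min\{\eta_k,t_k/2\}.$$

By (3), $|\alpha|,|\beta|\le2\varepsilon_k/t_k\to0$, so $\delta s\to1$. Since $s\to0$ and $\delta\ge-\varepsilon_k$, we get $s>0$ for large $k$.

Put $x^k:=\big(t_k+s,\ t_k+s,\ (\alpha-\beta)/2\big)$. The constraints (6) take the same three values at $x^k$ as the constraints above take at $s$. With the same multipliers, the gradient of the Lagrangian of the subproblem is

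$$\tfrac12(-2-\alpha-\beta+2\delta s)\,(1,1,0)^T.$$

So $x^k$ has the asserted properties, and $x^k\to0$. The unique MPEC multipliers at the origin are $\gamma=\nu=-1$. $\square$

The sign test cannot be dropped either. For $\min x_2-x_1$ s.t. $0\le x_1\perp x_2\ge0$ and $0<s\le\min\{t,\varepsilon\}$, the point $(t-s,t+s)$ is $\varepsilon$-stationary for both relaxations with $\delta=1/s$, and $J=\emptyset$. As $t\downarrow0$, these points tend to the origin, which is only weakly stationary, cf. [16, 17].

### 7.2 Standard Second-Order Conditions and the Other Relaxations

For $c\in(0,1)$, consider the MPEC

$$\min\ -x_1-x_2+x_3\quad\text{s.t.}\quad\pm c(x_1-x_2)-x_3\le0,\quad0\le x_1\perp x_2\ge0.\tag{18}$$

MPEC-MFCQ holds at the origin. The multipliers there satisfy $\lambda_1+\lambda_2=1$, $\gamma=-1+c(\lambda_1-\lambda_2)$, and $\nu=-1-c(\lambda_1-\lambda_2)$. Both $\gamma$ and $\nu$ are negative, so the origin is not M-stationary.

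**Example 7.2** Apply either relaxation (6) to (18), and form the quadratic penalty function $f+\frac\rho2\sum_j(c_j)_+^2$ with $\rho=s^{-3}$, where $s>0$. Its gradient vanishes at $(t+s,t+s,-s^3/2)$, with the multipliers $\lambda_1=\lambda_2=\frac12$ and $\delta=1/s$. Its Hessian there is the quadratic form

$$\frac2s\,d_1d_2+\frac1{s^3}\Big(2c^2(d_1-d_2)^2+2d_3^2+s^2(d_1+d_2)^2\Big),$$

which is positive definite for $s<2c$. These points are thus strict local minimizers of the penalty function, and they are signed $(\varepsilon,R)$-stationary for $s\le\varepsilon$. Nevertheless, they converge to the origin as $s,t\to0$.

For $\frac12\le R<1/s$, the set $J$ contains only $\Phi_1$, and $wW$ has the eigenvalue $-1$. Test (5) therefore rejects these points if $\varepsilon<1$. For $R=0$, it accepts them. This is why constraints with moderate multipliers are left out of $W$.

The same MPEC shows that the other three methods cannot be upgraded in this way.

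**Proposition 7.3** For each of the relaxations in [19, 21, 22], there is a $c\in(0,1)$ such that the subproblems of (18) have strict local minimizers converging to the origin as $t\downarrow0$. Hence no criterion that accepts points arbitrarily close to every strict local minimizer can guarantee M-stationary limits for these methods under MPEC-MFCQ.

**Proof:** Near the point $x_1=x_2=\chi(0)/2>0$, the relaxed complementarity constraints reduce to $x_1+x_2\le\chi(x_1-x_2)$. Here $\chi(v)=\sqrt{v^2+4t}$ for [21] and $\chi(v)=\sqrt{v^2+4t^2}$ for [19]. For [22], $\chi(v)=t\vartheta(v/t)$, where the regularization function $\vartheta$ satisfies $\vartheta(0)>0$ and $|\vartheta'(0)|<1$.

In all cases, $\chi'(0)$ is independent of $t$, and we can choose $c\in(|\chi'(0)|,1)$. For feasible points near $\bar x:=(\chi(0)/2,\chi(0)/2,0)$ and $v:=x_1-x_2$, we obtain

$$f(x)\ge-\chi(v)+c|v|\ge-\chi(0)=f(\bar x),$$

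with equality throughout only at $x=\bar x$. Finally, $\chi(0)\to0$ as $t\downarrow0$. $\square$

## 8 Final Remarks

The loss of M-stationarity found in [17] can be removed by changing only the termination criterion, and the new criterion need not know that the subproblem comes from an MPEC. The sign test restores C-stationarity, and the eigenvalue test restores M-stationarity. Under MPEC-MFCQ, the nonsmooth and the L-shaped relaxation then regain an advantage that the other three methods do not have even at exact local minimizers.

Several limitations remain. The criterion uses second derivatives of the violated constraints with large multipliers. Theorem 7.1 shows that the residual, values, and multipliers cannot replace them, but it does not cover tests that inspect individual gradients. We have proved finite termination of Algorithm 3.3, without a complexity bound or numerical tests. Finally, we do not know whether Theorem 6.1 holds under MPEC-CPLD without slack variables. The proof of Theorem 5.2 does not carry over, because Lemma 4.1(d) fails for the nonsmooth relaxation.
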